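\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{notation}{Notation}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xk}{x^{(k)}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Hashing Trick with Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature hashing adds each coordinate of a vector $x$, with a random sign, to one of $m$ buckets. Let $\nu(m,\eps,\delta)$ be the largest ratio $\|x\|_\infty/\|x\|_2$ up to which this preserves $\|x\|_2^2$ within a factor $1\pm\eps$ with probability $1-\delta$. Freksen, Kamma and Larsen (2018) found $\nu$ up to constant factors and estimated the constant experimentally. Jagadeesan (2019) extended their theorem, again up to constant factors, to matrices with $s$ non-zero entries per column.

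We determine $\nu$ up to a factor $1+o(1)$ as $\eps,\delta\to0$ at arbitrary relative rates, for all $m$ outside narrow transition windows. It becomes positive at $m=(4+o(1))\eps^{-2}\ln(1/\delta)$. Well above this threshold, the two branches of the known formula carry different constants, namely $1$ and $1/\sqrt2$. Near the threshold they merge into a variational formula, and once $\eps^2m$ is polynomial in $1/\delta$ they give way to an explicit staircase. We also obtain sharp constants for the sparse Johnson--Lindenstrauss transforms of Kane and Nelson. The proofs rest on a lossless comparison between the error on an arbitrary vector and a sum of independent Poisson buckets.
\end{abstract}

\section{Introduction}

Many algorithms in learning, similarity search and linear algebra begin by multiplying their input by a random matrix with few rows. The justification is that such a matrix can nearly preserve Euclidean lengths, as Johnson and Lindenstrauss~\cite{JL84} discovered.

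\begin{lemma}[Distributional JL Lemma]
For all $n$ and $\eps,\delta\in(0,1/2)$, some random $m\times n$ matrix $A$ with $m=O(\eps^{-2}\ln(1/\delta))$ satisfies, for each unit vector $x$,
\begin{equation}\label{eq:JL}
P(x):=\Pr\big[\,\big|\|Ax\|_2^2-1\big|\ge\eps\,\big]\le\delta .
\end{equation}
\end{lemma}

For unrestricted matrices the leading constant is known. As $\eps,\delta\to0$, the least possible $m$ is $(4+o(1))\eps^{-2}\ln(1/\delta)$ \cite{A03,BGK18}.

\paragraph{Sparse Projections.} The time needed to compute $Ax$ is proportional to the number $s$ of non-zero entries in a column. Kane and Nelson~\cite{KN14} proposed two distributions with entries $A_{ij}=b_{ij}\sigma_{ij}/\sqrt s$. The $\sigma_{ij}$ are independent uniform signs, and $(b_{ij})$ is an independent $0/1$ matrix with independent columns. In the \emph{uniform} construction a column of $(b_{ij})$ has its ones in a uniformly random set of $s$ rows. In the \emph{block} construction the rows are divided into $s$ equal blocks, and a column has a single one at a uniformly random place in each block.

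\paragraph{Feature Hashing.} For $s=1$ both constructions become the feature hashing of Weinberger et al.~\cite{W09}. So sparse a matrix needs the mass of $x$ to be spread out. Let $\nu_s=\nu_s(m,\eps,\delta)$ be the supremum of all $v\in[0,1]$ such that \eqref{eq:JL} holds for every $n$ and every unit $x\in\mathbb R^n$ with $\|x\|_\infty\le v$, and let $\nu=\nu_1$. Throughout the paper we write
\[
p=\ln\frac1\delta,\qquad c=\frac{\eps^2m}{p},\qquad L=\ln\frac{\eps^2m}{p},\qquad H=\ln\frac{\eps m}{p}.
\]
The main theorem of Freksen, Kamma and Larsen~\cite{FKL18} says that $\nu=0$ if $c$ is below a small constant, that $\nu=1$ if $m\ge2/(\eps^2\delta)$, and that
\begin{equation}\label{eq:FKL}
\nu=\Theta\Big(\sqrt\eps\,\min\Big\{\frac Hp,\sqrt{\frac Lp}\Big\}\Big)
\end{equation}
if $c$ is above a large constant and $m<2/(\eps^2\delta)$. Since $m$ enters \eqref{eq:FKL} only through logarithms, an unknown constant factor in $\nu$ is an unknown constant in the \emph{exponent} of the dimension required for given data. We determine these constants.

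\subsection{Main results}

Every asymptotic statement below concerns an arbitrary sequence of parameters along which $\eps\to0$ and $\delta\to0$, and inequalities are asserted from some point of the sequence on. The numbers $\kappa,\gamma\in(0,1)$ are arbitrary but fixed, and implied constants may depend on them. We write $f\sim g$ for $f=(1+o(1))g$.

\begin{notation}
Let $\rho(u)=2\big(u\arsinh u-\sqrt{1+u^2}+1\big)/u^2$, with $\rho(0)=1$. For $T>0$ and $z\ge0$ put
\[
G_T(z)=\frac{cpz^2}{4}\,\rho\Big(\frac{cpz}{T}\Big),\qquad R(T)=\min_{0\le a\le1}\big\{G_T(1-a)+H\sqrt{aT}\big\}.
\]
For $c>4$ define $T_0$ and $T_*$ by $G_{T_0}(1)=p$ and $R(T_*)=p$. For $t\ge L$ let
\[
M(t)=\max\big\{\ell(\ell-1)+2j:\ \ell\ge2,\ j\ge0\text{ integers},\ (j+1)L+(\ell-2)H\le t\big\},
\]
and let $M(t)=2$ for $t<L$.
\end{notation}

Taylor's formula gives $\rho(u)=2\int_0^1(1-v)(1+u^2v^2)^{-1/2}dv$, so $\rho$ decreases strictly from $1$ to $0$. Hence $G_T(1)$ and $R(T)$ increase continuously and strictly from $0$ to $cp/4$ as $T$ grows, and $T_0,T_*$ are well defined.

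\begin{theorem}\label{th:main}
Feature hashing satisfies the following.
\begin{enumerate}
\item[(i)] If $c\le4-\kappa$, then $\nu=0$.
\item[(ii)] If $c\ge4+\kappa$ and $L=o(p)$, then $\nu\sim\sqrt{\eps/T_*}$. If moreover $c\to\infty$, this reads
\begin{equation}\label{eq:main}
\nu\sim\sqrt\eps\,\min\left\{\frac{\ln\frac{\eps m}{\ln(1/\delta)}}{\ln(1/\delta)},\ \sqrt{\frac{\ln\frac{\eps^2m}{\ln(1/\delta)}}{2\ln(1/\delta)}}\right\}.
\end{equation}
\item[(iii)] If $L\ge\kappa p$ and $m\le(2-\kappa)/(\eps^2\delta)$, then
\[
(1-o(1))\sqrt{\frac{\eps}{M((1+\gamma)p)}}\ \le\ \nu\ \le\ (1+o(1))\sqrt{\frac{\eps}{M((1-\gamma)p)}} .
\]
\end{enumerate}
\end{theorem}

In part (iii), $M$ is a step function with boundedly many steps below $2p$, and the two bounds agree unless one of its jumps lies within $\gamma p$ of $p$. For example, $\nu\sim\sqrt{\eps/2}$ when $L\ge(1/2+\kappa)p$. Together with the known case $m\ge2/(\eps^2\delta)$, the theorem gives the asymptotic value of $\nu$ except when $c\to4$, when $m\sim2/(\eps^2\delta)$, or when $p$ is asymptotic to a jump of $M$ in part (iii).

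The formulas describe how the embedding fails. The term $G_T$ is the cost, in log-probability, of error accumulated over many buckets. The term $H\sqrt{aT}$ is the cost of getting a fraction $a$ of the error from one overloaded bucket. When $c$ is bounded the cheapest failure can use both. For instance, if $c$ tends to a limit $c_0>4$ and $p/H^2\to\infty$, then the factor $\rho$ tends to $1$, and part (ii) gives
\[
\nu\sim\frac{\sqrt\eps\,H}{v(c_0)\,p},\qquad v(c_0)=\max_{0<a\le1}\frac{1-c_0(1-a)^2/4}{\sqrt a}.
\]
Here $v(4)=\sqrt{32/27}$ and $v(\infty)=1$. Thus in this regime $\nu$ jumps at the threshold $c=4$ from zero to about $0.92\sqrt\eps H/p$.

We prove Theorem~\ref{th:main} as a special case of a result for general sparsity.

\begin{theorem}\label{th:sparse}
For both the uniform and the block construction, $\nu_s=0$ if $c\le4-\kappa$. Now let $s=o(p/(\eps L))$. Under the hypotheses of Theorem~\ref{th:main}(iii), its bounds hold for $\nu_s/\sqrt s$. Under the hypotheses of Theorem~\ref{th:main}(ii):
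\begin{enumerate}
\item[(A)] if $s\le(1-\kappa)p/(\eps H)$, then $\nu_s\sim\sqrt{\eps s/T_*}$;
\item[(B)] if $s\ge2p/(\eps H)$, or if $c\to\infty$ and $s\ge(1+\kappa)p/(\eps H)$, then $\nu_s\sim\sqrt{\eps s/T_0}$.
\end{enumerate}
If $c\to\infty$, then $T_0\sim2p/L$ and $T_*\sim\max\{2p/L,\ p^2/H^2\}$.
\end{theorem}

In parts (ii) and (iii) we have $L\le p$, so $\eps L\le\eps H\le\eps p+\eps\ln(1/\eps)=o(p)$. Therefore $s=1$ is always admissible and falls under (A). The restriction $s=o(p/(\eps L))$ is natural, because $\nu_s$ is of constant order once $s$ is of order $p/(\eps L)$ \cite{J19}. We do not determine the constant for such $s$, nor in the window between (A) and (B).

\paragraph{The Empirical Constant.} The experiments of~\cite{FKL18} suggested that the constant in \eqref{eq:FKL} is at least $0.725$, apart from very sparse vectors. By \eqref{eq:main} its limiting value on the second branch is $1/\sqrt2\approx0.707$. (The base of the logarithms is immaterial when $c\to\infty$.) So the measured value is close to the truth, but it is not a lower bound for all parameters. Our error terms may decay slowly, and we make no claim about particular finite parameters.

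\paragraph{Proof Technique.} Earlier proofs estimate the $r$th moment of the error up to a factor $2^{O(r)}$, which hides the constants we want. We estimate the tail itself, up to a factor $e^{o(p)}$.

\begin{notation}
Given a real $k\ge1$ and a unit vector $x$ with $\|x\|_\infty\le k^{-1/2}$, let $y=\sqrt k\,x$ and
\[
S_i=\sum_jb_{ij}\sigma_{ij}y_j,\qquad X_i=S_i^2-\sum_jb_{ij}y_j^2,\qquad Q=\sum_{i=1}^mX_i,
\]
\[
q=\frac sm,\qquad T=\eps sk,\qquad \lambda=qk=\frac{T}{\eps m}=\frac Tp\,e^{-H},\qquad \mu=\frac{m\lambda^2}2=\frac{T^2}{2cp}.
\]
For an integer $k$, let $\xk\in\mathbb R^k$ have all entries equal to $k^{-1/2}$.
\end{notation}

Since $Q=sk(\|Ax\|_2^2-1)$, we have $P(x)=\Pr[|Q|\ge T]$. Both of the following lemmas assume $c\ge1$ and $s=O(p/\eps)$, so that $H\to\infty$ and $q=O(e^{-H})$.

\begin{lemma}\label{l:upper}
The following bounds hold uniformly over unit vectors $x$ with $\|x\|_\infty\le k^{-1/2}$.
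\begin{enumerate}
\item[(a)] If $T\ge1$ and $HT/p\to\infty$, then $P(x)\le\exp(-\min\{R_s(T),2p\}+o(p))$, where
\[
R_s(T)=\min_{0\le a\le1}\big\{G_T(1-a)+H\max\{\sqrt{aT},\,a\eps s\}\big\}.
\]
\item[(b)] If $L\ge\kappa p$, $t=O(p)$ and $T=(1+\gamma)M(t)$, then $P(x)\le e^{-t+o(p)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:lower}
Let $x=\xk$ with $k\to\infty$.
\begin{enumerate}
\item[(a)] If $T\to\infty$, $T=\Theta(p^2/H^2)$ and $\sqrt T+2\le k$, then $P(x)\ge\exp(-H\sqrt T-o(p))$.
\item[(b)] If $c=O(1)$ and $T=\Omega(p)$, then $P(x)\ge\exp(-G_T(1-a)-H\sqrt{aT}-o(p))$ holds for $a=0$. If the hypotheses of (a) are also satisfied, it holds for every fixed $a\in[0,1]$.
\item[(c)] Fix $\ell\ge2$ and let $\mu_\ell=m\lambda^\ell/\ell!$. If $\lambda\to0$ and $j=o(sk)$ is a positive integer with $j\ge\mu_\ell$, then $\Pr[Q\ge j\ell(\ell-1)]\ge(\mu_\ell/j)^je^{-O(j)}$.
\end{enumerate}
\end{lemma}

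\paragraph{Previous Results.} The lower bounds on $\nu$ in \cite{W09,DKS10,DKT17} and the upper bound in \cite{KN14} led up to \eqref{eq:FKL}. The hard vectors $\xk$ and the two ways in which they fail already appear in \cite{KN14,FKL18}. Jagadeesan~\cite{J19} determined $\nu_s$ up to constant factors for the uniform construction, and left the upper bound for the block construction open. She also found that the first branch of \eqref{eq:FKL} disappears for large $s$. For $c\to\infty$, Theorem~\ref{th:sparse} places that transition at $s\sim p/(\eps H)$. Skorski, Temperoni and Theobald~\cite{STT22} gave explicit and numerically stronger upper bounds on the moments of the error, without matching lower bounds. To our knowledge, none of the constants in \eqref{eq:FKL} had been determined.

\paragraph{Key Tool: Comparison with Poisson Buckets.} Let $N^\circ$ be Poisson with mean $\lambda$, let $S^\circ$ be a sum of $N^\circ$ independent signs, and let $X^\circ=(S^\circ)^2-N^\circ$. Let $Q^\circ$ be a sum of $m$ independent copies of $X^\circ$, and let $Q'$ be a sum of $m$ independent copies of $X_1$. Denote by $\mathcal F$ the class of $C^2$ functions $f$ of polynomial growth such that $f$, $f'$ and $f''$ are convex. The following statement is not asymptotic.

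\begin{theorem}\label{th:compare}
For both constructions, all $m,s,k$, every unit $x$ with $\|x\|_\infty\le k^{-1/2}$ and every $f\in\mathcal F$,
\[
\E f(-Q)\le\E f(Q)\le\E f(Q')\le\E f(Q^\circ)\qquad\text{and}\qquad\E f(X_1)\le\E f(X^\circ).
\]
\end{theorem}

\subsection{Related Work}

Test functions with convex second derivative, and the extremal role of Poisson laws, are classical for \emph{sums} of independent symmetric variables \cite{E70,U85,P94,FHJSZ97}. Theorem~\ref{th:compare} carries these ideas over to the quadratic form $Q$. The step that removes the dependence between rows follows known comparison arguments for negatively associated variables \cite{S00,CV04}. Negative dependence was used for the moments of $Q$ in \cite{J19,STT22}.

A rate function that splits a deviation between many small terms and one large term goes back to Nagaev~\cite{N69}; see \cite{BKLP20,KLP20} for modern treatments. Here the law of a bucket varies with all the parameters, and the small terms need not behave like a Gaussian. Gupta and Price~\cite{GP22} studied sharp constants for collision statistics in uniformity testing, where overloaded buckets are also the obstacle.

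We use two standard facts. By a \emph{chaos} we mean a variable $U=\sum_{j<l}u_{jl}\sigma_j\sigma_l$ with fixed coefficients and independent signs. Hypercontractivity \cite[Theorem~9.21]{OD14} gives the first inequality in
\begin{equation}\label{eq:chaos}
\|U\|_r\le(r-1)\|U\|_2\quad(r\ge2),\qquad\qquad\Pr[U\ge0]\ge1/324 .
\end{equation}
The second follows from $\|U\|_2/9\le\|U\|_2^3/\|U\|_4^2\le\|U\|_1=2\E U_+\le2\|U\|_2\Pr[U\ge0]^{1/2}$.

The other fact is the G\"artner--Ellis lower bound \cite[Theorem~2.3.6]{DZ98}. Suppose that $p^{-1}\ln\E e^{pvZ}\to\Lambda(v)$ for all real $v$, where $\Lambda$ is finite and differentiable, and let $\Lambda^*$ be its Legendre transform. Then $\liminf p^{-1}\ln\Pr[Z>z]\ge-\inf_{z'>z}\Lambda^*(z')$.

\section{Comparison with Poisson Buckets}

This section proves Theorem~\ref{th:compare}. The class $\mathcal F$ is invariant under translations, so independent summands may be compared one at a time. Define
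\[
\Delta_tf(w)=\frac{f(w+t)+f(w-t)}2-f(w)=t^2\int_0^1(1-v)\,\frac{f''(w+vt)+f''(w-vt)}2\,dv .
\]
Since $f''$ is convex, $\Delta_tf$ is convex in $w$ and the integral is nondecreasing in $|t|$. Hence
\begin{equation}\label{eq:Delta}
\Delta_{t'}\Delta_tf\ge0,\qquad\qquad\Delta_{zt}f\le z^2\Delta_tf\quad\text{for }|z|\le1 .
\end{equation}

\begin{claim}
$\E f(-Q)\le\E f(Q)$.
\end{claim}

\begin{proof}
Given $(b_{ij})$ the rows are independent. It therefore suffices to show $\E f(-X)\le\E f(X)$ for $X=\sum_{j=1}^nD_j$, where $D_j=2\sigma_jy_jZ_{j-1}$, $Z_j=\sum_{l\le j}\sigma_ly_l$, and the $y_j$ are arbitrary reals. The variables $V_j=-\sum_{l\le j}D_l+\sum_{l>j}D_l$ pass from $V_0=X$ to $V_n=-X$. We show that $\E f(V_j)\le\E f(V_{j-1})$.

Condition on $\sigma_1,\dots,\sigma_{j-1}$. Put $w=-\sum_{l<j}D_l$, $U=\sum_{l>j}\sigma_ly_l$ and
\[
\Phi(u,z)=\E f\Big(u+2zU+U^2-\sum_{l>j}y_l^2\Big).
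\]
Given also $\sigma_j$, the expectations of $f(V_{j-1})$ and $f(V_j)$ are $\Phi(w+D_j,Z_j)$ and $\Phi(w-D_j,Z_j)$. As $U$ is symmetric, $\Phi$ is even in $z$. As $f'$ is convex, $\partial_u\Phi$ is even and convex in $z$, and thus nondecreasing in $|z|$.

Let $d=2|y_jZ_{j-1}|$ and $z_\pm=\big||Z_{j-1}|\pm|y_j|\big|$. The pair $(D_j,|Z_j|)$ equals $(d,z_+)$ or $(-d,z_-)$ with equal probability. So the conditional expectation of $f(V_{j-1})-f(V_j)$ is
\[
\frac12\int_{w-d}^{w+d}\big(\partial_u\Phi(u,z_+)-\partial_u\Phi(u,z_-)\big)\,du\ge0 .\qedhere
\]
\end{proof}

In both constructions, the rest of column $j$ given $b_{ij}=1$ can be coupled to lie below the rest of the column given $b_{ij}=0$. Thus $b_{ij}$ has nonpositive covariance with every nondecreasing function of the other entries. By induction, every set $F$ of positions satisfies
\begin{equation}\label{eq:neg}
\Pr[b_{ij}=1\text{ for all }(i,j)\in F]\le q^{|F|}.
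\end{equation}

\begin{claim}
$\E f(Q)\le\E f(Q')$.
\end{claim}

\begin{proof}
Condition on all columns of $A$ but one, and drop the index of that column. Then $Q=w+\sum_ib_i\sigma_it_i$ for constants $w,t_i$. Let $\Psi(b)$ be the mean of $f(Q)$ over the signs. The difference
\[
g(b_2,\dots,b_m)=\Psi(1,b_2,\dots,b_m)-\Psi(0,b_2,\dots,b_m)=\E_\sigma\,\Delta_{t_1}f\Big(w+\sum_{i>1}b_i\sigma_it_i\Big)
\]
is nondecreasing by \eqref{eq:Delta}. Replacing $b_1$ by an independent copy changes $\E\Psi$ by $-\mathrm{Cov}(b_1,g)\ge0$. Condition on the new $b_1$ and repeat with $b_2$, and so on through all entries of all columns. At the end all the $b_{ij}$ are independent, and $Q$ has become $Q'$.
\end{proof}

\begin{claim}
$\E f(X_1)\le\E f(X^\circ)$, and consequently $\E f(Q')\le\E f(Q^\circ)$.
\end{claim}

\begin{proof}
Write $X_1=\sum_{j\ne l}\xi_j\xi_l$ with independent $\xi_j=b_{1j}\sigma_{1j}y_j$. Given the other variables, $X_1=w+t\xi_j$, and by \eqref{eq:Delta}
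\[
\E f(w+t\xi_j)=f(w)+q\Delta_{y_jt}f(w)\le f(w)+qy_j^2\Delta_tf(w).
\]
So the expectation does not decrease if $\xi_j$ is replaced by a variable that is a uniform sign with probability $qy_j^2$ and zero otherwise. Do this for every $j$, and let
\[
Y_N=(\sigma_1+\dots+\sigma_N)^2-N,\qquad\varphi(N)=\E f(Y_N).
\]
We get $\E f(X_1)\le\E\varphi(N')$, where $N'$ is a sum of independent Bernoulli variables whose means add up to $q\sum_jy_j^2=\lambda$.

Next we show that the sequence $\varphi$ is convex. Condition on the first $N$ signs, and put $w=Y_N$ and $t=2(\sigma_1+\dots+\sigma_N)$. With two new signs $\sigma,\sigma'$ we have $Y_{N+1}=w+\sigma t$ and $Y_{N+2}=w+(\sigma+\sigma')t+2\sigma\sigma'$. The function $z\mapsto\E f(w+(\sigma+\sigma')t+z\sigma\sigma')$ has derivative
\[
\tfrac14f'(w+z+2t)+\tfrac14f'(w+z-2t)-\tfrac12f'(w-z).
\]
This is nonnegative for $z\ge0$, because $f'$ is convex and nondecreasing. Comparing $z=2$ with $z=0$ gives
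\[
\E\big[f(Y_{N+2})-2f(Y_{N+1})+f(Y_N)\big]\ge\Delta_t\Delta_tf(w)\ge0 .
\]

By convexity, $\varphi(N+l)\ge\varphi(N)+l(\varphi(N+1)-\varphi(N))$ for all integers $l\ge0$, with equality for $l\in\{0,1\}$. Hence replacing a Bernoulli summand of $N'$ by a Poisson variable of the same mean does not decrease $\E\varphi(N')$. After all replacements $N'$ has become $N^\circ$.
\end{proof}

The three claims prove Theorem~\ref{th:compare}. We apply it to tails as follows.

\begin{corollary}\label{c:transfer}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $T\ge1$, $\eps^2m\ge1$ and $\tilde Q\in\{Q',Q^\circ\}$, then
\[
P(x)\le C_\eta\Pr[\tilde Q>(1-\eta)T]^{1-\eta}.
\]
\end{corollary}

\begin{proof}
Fix an even $r\ge3/\eta$. Given $N^\circ$, the variable $X^\circ$ is a chaos of variance $2N^\circ(N^\circ-1)$. So $\E(X^\circ)^2=2\lambda^2$, and $\E(X^\circ)^r=O_r(\lambda^2+\lambda^r)$ by \eqref{eq:chaos}. Since $m\lambda^2=T^2/(\eps^2m)\le T^2$, Rosenthal's inequality~\cite{R70} gives
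\[
\E(Q^\circ)^r=O_r\big((m\E(X^\circ)^2)^{r/2}+m\E(X^\circ)^r\big)=O_r(T^r).
\]
Theorem~\ref{th:compare} with $f(z)=z_+^r$ shows that $\|\tilde Q_+\|_r=O_r(T)$. Now use it with $f(z)=(z-(1-\eta)T)_+^3$ and apply H\"older's inequality:
\[
P(x)\le\frac{\E f(Q)+\E f(-Q)}{(\eta T)^3}\le\frac{2\|\tilde Q_+\|_r^3}{(\eta T)^3}\Pr[\tilde Q>(1-\eta)T]^{1-3/r}.\qedhere
\]
\end{proof}

\section{Determining $\nu_s(m,\eps,\delta)$}

We now derive Theorems~\ref{th:main} and~\ref{th:sparse} from Lemmas~\ref{l:upper} and~\ref{l:lower}, which are proved in Section~\ref{sec:tail}. It is enough to verify each assertion along some subsequence of any given sequence, so we pass to subsequences freely.

\begin{lemma}
If $c\le4-\kappa$, then $\nu_s=0$.
\end{lemma}

\begin{proof}
The columns of $A$ are independent, identically distributed and centered, with covariance $I/m$. For fixed $m,\eps,s$, the central limit theorem shows that $P(\xk)\to\Pr[|\chi_m^2/m-1|\ge\eps]$ as $k\to\infty$. It suffices to see that this limit exceeds $\delta$. If $\eps^2m$ is bounded, the limit is bounded away from zero. If $\eps^2m\to\infty$, the moderate deviation principle \cite[Theorem~3.7.1]{DZ98} says that it equals $\exp(-(1+o(1))\eps^2m/4)$, which is larger than $e^{-p}$.
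\end{proof}

For part (ii) we need two analytic claims. The first says that $T_*$ and $T_0$ are insensitive to errors of size $o(p)$ in the exponent.

\begin{claim}\label{c:stable}
There is $\gamma'>0$, depending only on $\kappa$ and $\gamma$, such that for $c\ge4+\kappa$,
\[
R((1+\gamma)T_*)\ge(1+\gamma')p\qquad\text{and}\qquad R(T_*/(1+\gamma))\le p/(1+\gamma').
\]
The same holds with $T\mapsto G_T(1)$ and $T_0$ in place of $R$ and $T_*$.
\end{claim}

\begin{proof}
Both inequalities follow once we show that $R((1+\gamma)T)\ge(1+\gamma')\min\{R(T),p\}$ for all $T$. Choose $a_1,u_1\in(0,1)$ with $\beta:=(1+\kappa/4)(1-a_1)^2\rho(u_1)>1$. Let $F_a(T)=G_T(1-a)+H\sqrt{aT}$ and $u=cp(1-a)/T$. We replace $T$ by $(1+\gamma)T$ and distinguish three cases.

If $a\ge a_1$, the second term of $F_a$ grows by at least $(\sqrt{1+\gamma}-1)\sqrt{a_1}\,R(T)$, since $H\sqrt T=F_1(T)\ge R(T)$.

If $u\ge u_1$, the second term is multiplied by $\sqrt{1+\gamma}$ and the first by $\rho(u/(1+\gamma))/\rho(u)$. This ratio is continuous, exceeds $1$, and tends to $1+\gamma$ as $u\to\infty$, because $\rho(u)\sim2(\ln u)/u$. So it is bounded away from $1$ on $[u_1,\infty)$.

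If $a<a_1$ and $u<u_1$, then $F_a((1+\gamma)T)\ge G_T(1-a)\ge\beta p$.

This proves the assertion for $R$. The last two cases, with $a=0$, prove it for $G_T(1)$.
\end{proof}

\begin{claim}\label{c:size}
For $c\ge4+\kappa$ we have $T_0=\Theta(p/L)$ and $T_*\ge\max\{T_0,p^2/H^2\}$. If $c\to\infty$, then $T_0\sim2p/L$, $T_*\sim\max\{T_0,p^2/H^2\}$, and
\begin{equation}\label{eq:linear}
G_{(1+\gamma)T_0}(z)=(1+\gamma)zp+o(p)\quad\text{uniformly in }z\in[0,1].
\end{equation}
\end{claim}

\begin{proof}
Taking $a=0$ and $a=1$ in the definition of $R$ gives the lower bound on $T_*$. We have $T_0=cp/u_0$, where $\rho(u_0)=4/c$. For bounded $c$ this gives $T_0=\Theta(p)$. For $c\to\infty$, the relation $\rho(u)\sim2(\ln u)/u$ gives $u_0\sim cL/2$, so $T_0\sim2p/L$. It also gives, for fixed $z>0$,
\[
G_{(1+\gamma)T_0}(z)/p=z^2\rho\big(zu_0/(1+\gamma)\big)/\rho(u_0)\to(1+\gamma)z .
\]
The convergence is uniform because the functions are increasing in $z$. Finally, for $T=(1+\gamma)\max\{T_0,p^2/H^2\}$, equation \eqref{eq:linear} and $\sqrt a\ge a$ yield $R(T)\ge\sqrt{1+\gamma}\,p-o(p)>p$. Hence $T_*\le T$, and $\gamma$ is arbitrary.
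\end{proof}

In the next two lemmas we assume that $c\ge4+\kappa$, $L=o(p)$ and $s=o(p/(\eps L))$. We put $\bar T=T_*$ in case (A) of Theorem~\ref{th:sparse} and $\bar T=T_0$ in case (B). By Claim~\ref{c:size}, $\bar T\ge T_0\to\infty$ and $\eps s=o(\bar T)$.

\begin{lemma}
$\nu_s\ge(1-o(1))\sqrt{\eps s/\bar T}$.
\end{lemma}

\begin{proof}
Let $T=(1+\gamma)\bar T$ and $k=T/(\eps s)$. We check that $HT/p\to\infty$ and $R_s(T)\ge(1+\Omega(1))p$. Lemma~\ref{l:upper}(a) then gives $\nu_s\ge k^{-1/2}$, which suffices since $\gamma$ is arbitrary.

In case (A), Claim~\ref{c:size} gives $T\ge\sqrt{T_0}\,p/H$, so $HT/p\to\infty$. Claim~\ref{c:stable} gives $R_s(T)\ge R(T)\ge(1+\gamma')p$.

In case (B), $HT/p\ge T/(\eps s)\to\infty$. Since $\rho$ is decreasing,
\begin{equation}\label{eq:scale}
G_T(vz)\ge v^2G_T(z)\qquad(0\le v\le1).
\end{equation}
If $\eps sH\ge2p$, then \eqref{eq:scale} and Claim~\ref{c:stable} give
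\[
R_s(T)/p\ge\min_a\{(1+\gamma')(1-a)^2+2a\}=1+\gamma'/(1+\gamma').
\]
If $c\to\infty$ and $\eps sH\ge(1+\kappa)p$, then \eqref{eq:linear} gives $R_s(T)/p\ge1+\min\{\gamma,\kappa\}-o(1)$.
\end{proof}

\begin{lemma}
$\nu_s\le(1+o(1))\sqrt{\eps s/\bar T}$.
\end{lemma}

\begin{proof}
Let $\gamma\le\kappa$ and $k=\lfloor\bar T/((1+\gamma)\eps s)\rfloor$. Then $k\to\infty$, and $T=\eps sk$ is at most $\bar T/(1+\gamma)$ and asymptotic to it. It suffices to show that $P(\xk)>\delta$. In case (A),
\[
\frac{k}{\sqrt T}=\frac{\sqrt T}{\eps s}\ge\frac{1-o(1)}{(1-\kappa)\sqrt{1+\gamma}}\ge1+\Omega(1),
\]
so $\sqrt T+2\le k$ in that case.

Suppose first that $c=O(1)$, so that $T=\Omega(p)$. In case (B), apply Lemma~\ref{l:lower}(b) with $a=0$ together with Claim~\ref{c:stable}. In case (A), let $a'$ attain the minimum in $R(T)$, and assume that $a'$ converges to some $a$. If $a>0$, then $H\sqrt{a'T}\le p$ shows that $T=\Theta(p^2/H^2)$. So Lemma~\ref{l:lower}(b) applies to $a$, whether or not $a=0$. On $[0,1]$ we have $0\le G_T'(z)=\frac T2\arsinh(cpz/T)\le cp/2$, and therefore
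\[
G_T(1-a)+H\sqrt{aT}\le R(T)+o(p)\le p/(1+\gamma')+o(p).
\]
Hence $P(\xk)>\delta$.

Now suppose that $c\to\infty$. By Claim~\ref{c:size} we may assume that either we are in case (A) and $\bar T\sim p^2/H^2$, or $\bar T\sim2p/L$. In the first situation Lemma~\ref{l:lower}(a) gives $P(\xk)\ge\exp(-p/\sqrt{1+\gamma}-o(p))$. In the second, take $\ell=2$ and $j=\lceil T/2\rceil$. Then $\lambda\to0$, $j=O(\eps sk)$, and $\mu_2/j\sim T/(cp)=\Theta(1/(cL))$. Lemma~\ref{l:lower}(c) gives
\[
P(\xk)\ge\exp\big(-j(L+\ln L+O(1))\big)=\exp\big(-p/(1+\gamma)+o(p)\big)>\delta.\qedhere
\]
\end{proof}

It remains to treat the staircase.

\begin{lemma}
If $L\ge\kappa p$, $m\le(2-\kappa)/(\eps^2\delta)$ and $s=o(p/(\eps L))$, then $\nu_s/\sqrt s$ satisfies the bounds of Theorem~\ref{th:main}(iii).
\end{lemma}

\begin{proof}
Here $\eps s\to0$ and $M(2p)=O(1)$. For the lower bound, apply Lemma~\ref{l:upper}(b) with $t=(1+\gamma)p$ and $T=(1+\gamma_1)M(t)$, where $\gamma_1>0$ is an arbitrarily small constant.

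For the upper bound let $t=(1-\gamma)p$, $M=M(t)$ and $k=2\lfloor M/(2\eps s)\rfloor$. Then $k\to\infty$, $T\le M$, $T\sim M$, and $\lambda,\mu\to0$. We show that $P(\xk)>\delta$.

Suppose that $t\ge L$, and let $(\ell,j)$ attain $M$. We may assume that this pair is constant. Split the columns into two halves and write $Q=Q_1+Q_2+Q_{12}$, where $Q_{12}$ collects the products of entries from different halves. The variables $Q_1,Q_2$ are independent. Flipping all signs of the first half negates $Q_{12}$ and preserves $Q_1$ and $Q_2$. Therefore
\[
\Pr[Q\ge M]\ge\tfrac12\Pr[Q_1\ge\ell(\ell-1)]\,\Pr[Q_2\ge2j].
\]
For either half and any fixed $d\ge2$,
\[
\mu_d=\Theta\big((\eps^2m)^{-1}(\eps m)^{2-d}\big)=\exp\big(-L-(d-2)H-O(\ln p)\big).
\]
Apply Lemma~\ref{l:lower}(c) to each half, using \eqref{eq:chaos} for the second half if $j=0$. This gives $P(\xk)\ge e^{-t-O(\ln p)}>\delta$.

Suppose that $t<L$, so that $M=2$. Let $J$ be the number of pairs of non-zero entries that share a row. Then $\E J=m\binom k2q^2\sim\mu\sim2/(\eps^2m)$. By \eqref{eq:neg}, $\E J(J-1)\le\mu^2+m\lambda^3=o(\mu)$. If $J=1$, then $|Q|=2\ge T$. Thus
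\[
P(\xk)\ge\Pr[J=1]\ge\E J-\E J(J-1)\ge\frac{2-o(1)}{\eps^2m}>\delta.\qedhere
\]
\end{proof}

This completes the derivation of Theorem~\ref{th:sparse}, and with it Theorem~\ref{th:main}.

\section{Bounding the Tail of $\|Ax\|_2^2-1$}\label{sec:tail}

The function $G_T$ arises as a Legendre transform. Elementary calculus gives
\begin{equation}\label{eq:legendre}
G_T(z)=\sup_{\theta\ge0}\big\{\theta zT-\mu(\cosh2\theta-1)\big\}.
\end{equation}

\subsection{Upper Bounding $P(x)$}

We begin with Lemma~\ref{l:upper}(a). Fix $\eta\in(0,1/4)$ and set
\[
\theta_0=\frac{2p}{\eta T},\qquad w=\frac{H}{32\theta_0},\qquad h=(1-2\eta)H,\qquad K(z)=\max\{\sqrt z,\ z/k\}.
\]
The hypotheses give
\begin{equation}\label{eq:params}
w\to\infty,\qquad\theta_0=o(H),\qquad\theta_0\lambda=O(e^{-H}),\qquad m\lambda^2\theta_0^2=O(p),\qquad m\le pe^{2H}.
\end{equation}
Call row $i$ \emph{light} if $X_i\le w^2$, and \emph{heavy} otherwise. We bound an exponential moment of $X_i$ on light rows and an exponential moment of $K(X_i)$ on heavy rows.

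\begin{claim}\label{c:light}
Uniformly in $\theta\in[0,\theta_0]$, \ $\E[e^{\theta X_1}\one_{X_1\le w^2}]\le1+\frac{\lambda^2}2(\cosh2\theta-1)+o(p/m)$.
\end{claim}

\begin{proof}
Let $f(z)=e^{\theta z}$ for $z\le w^2$, and continue $f$ beyond $w^2$ by its cubic Taylor polynomial at $w^2$. Then $f\in\mathcal F$ and $0<f(z)\le e^{\theta z}$. Put $g(z)=f(z)-1-\theta z-\theta^2z^2/2$. By Theorem~\ref{th:compare}, the quantity to be bounded is at most
\[
\E f(X^\circ)=1+\theta^2\lambda^2+\E g(X^\circ).
\]
If $N^\circ\le1$, then $X^\circ=0$. If $N^\circ=2$, then $X^\circ$ is uniform on $\{-2,2\}$, so this event contributes at most $\frac{\lambda^2}2(\cosh2\theta-1-2\theta^2)$ to $\E g(X^\circ)$. It remains to show that the event $N^\circ\ge3$ contributes at most $o(p/m)$.

For $0\le t\le w$ let $z=16\theta_0t$, so that $z\le H/2$. By \eqref{eq:params},
\[
\lambda(\cosh z-1)\le\lambda z^2e^z/2\le(zt/2)\cdot16\theta_0\lambda e^{H/2}\le zt/2 .
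\]
Since $\E e^{zS^\circ}=e^{\lambda(\cosh z-1)}$, it follows that $\Pr[|S^\circ|\ge t]\le2e^{-8\theta_0t^2}$. Hence the variable $V=\exp(\theta_0\min\{(S^\circ)^2,w^2\})$ satisfies $\Pr[V^4\ge v]\le2v^{-2}$ for all $v\ge1$, and $\E V^4\le3$.

Taylor's formula and $X^\circ\le(S^\circ)^2$ give $g(X^\circ)\le\theta_0^3|X^\circ|^3V$. By \eqref{eq:chaos},
\[
\E[(X^\circ)^4\one_{N^\circ\ge3}]=O\big(\E[(N^\circ)^4\one_{N^\circ\ge3}]\big)=O(\lambda^3+\lambda^4).
\]
H\"older's inequality and \eqref{eq:params} now yield
\[
m\,\E[g(X^\circ)\one_{N^\circ\ge3}]\le O\big(m\theta_0^3(\lambda^{9/4}+\lambda^3)\big)=O(p)\cdot\big(\theta_0^{3/4}(\theta_0\lambda)^{1/4}+\theta_0\lambda\big)=o(p).\qedhere
\]
\end{proof}

\begin{claim}\label{c:heavy}
$\E[e^{hK(X_1)}\one_{X_1>w^2}]=o(p/m)$.
\end{claim}

\begin{proof}
Let $h_1=(1-\eta)H$. We bound $\E e^{zS_1}=\prod_j\big(1+q(\cosh(zy_j)-1)\big)$ in two ways.

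First, $|y_j|\le1$ gives $\cosh(zy_j)-1\le y_j^2(\cosh z-1)$. Hence $\ln\E e^{HS_1}\le\lambda e^H=64w/(\eta H)\le\eta Hw$. It follows that $\Pr[|S_1|\ge t]\le2e^{-h_1t}$ for $t\ge w$.

Second, $1+q(\cosh z-1)\le e^{z^2/(4h_1)}$ for all $z$. Indeed, as $\binom{2r}r\ge4^r/(2r)$, the ratio of the coefficients of $z^{2r}$ on the two sides, for $r\ge1$, is
\[
\frac{q(4h_1)^rr!}{(2r)!}\le\frac{2qh_1^r}{(r-1)!}\le2qh_1e^{h_1}=O(He^{-\eta H})\le1 .
\]
So $\E e^{zS_1}\le e^{kz^2/(4h_1)}$, and $\Pr[|S_1|\ge t]\le2e^{-h_1t^2/k}$.

Since $X_1\le S_1^2$, the two bounds give $\Pr[X_1\ge z]\le2e^{-h_1K(z)}$ for $z\ge w^2$. Integrating this tail,
\[
\E[e^{hK(X_1)}\one_{X_1>w^2}]\le\frac{2h_1}{h_1-h}\,e^{-(h_1-h)K(w^2)}\le\frac2\eta\,e^{-\eta Hw}.
\]
The right side is $o(p/m)$ by \eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:upper}(a)]
We work with the independent rows that make up $Q'$. Let $W$ be the sum of $X_i$ over light rows, and let $B$ be the sum of $K(X_i)$ over heavy rows. By Claims~\ref{c:light} and~\ref{c:heavy}, uniformly in $\theta\in[0,\theta_0]$,
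\begin{equation}\label{eq:joint}
\ln\E e^{\theta W+hB}\le\mu(\cosh2\theta-1)+o(p).
\end{equation}
Define the nonnegative, nondecreasing, continuous function
\[
\Gamma(t)=\max_{0\le\theta\le\theta_0}\{\theta t-\mu(\cosh2\theta-1)\}.
\]
For $z\ge0$ we have
\begin{equation}\label{eq:Gamma}
\Gamma((z+\eta)T)\ge\min\{G_T(z),2p\}.
\end{equation}
This is clear if the maximizer in \eqref{eq:legendre} is at most $\theta_0$. Otherwise the concave function in \eqref{eq:legendre} is nonnegative at $\theta_0$, and the left side of \eqref{eq:Gamma} is at least $\theta_0\eta T=2p$.

Let $I=(1-2\eta)^2\min\{R_s(T),2p\}$. We claim that $Q'>(1-\eta)T$ implies $\Gamma(W)+hB\ge I$. To see this, put
\[
a=\min\Big\{1,\ \frac{Q'-W}{(1-2\eta)T}\Big\}\in[0,1].
\]
The function $K$ is increasing, and it is subadditive because $K(z)/z$ is nonincreasing. Thus
\[
hB\ge hK\big((1-2\eta)aT\big)\ge(1-2\eta)^2H\max\{\sqrt{aT},\,a\eps s\}.
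\]
If $a=1$, this proves the claim. If $a<1$, then $W>((1-2\eta)(1-a)+\eta)T$. By \eqref{eq:Gamma} and \eqref{eq:scale} we get $\Gamma(W)\ge(1-2\eta)^2\min\{G_T(1-a),2p\}$, and the claim follows again.

If $\Gamma(W)+hB\ge I$, then for some integer $j\in[0,\lceil I\rceil]$ we have $hB\ge j$ and $\Gamma(W)\ge I-j-1$. Each of these $O(p)$ events has probability at most $e^{-I+o(p)}$, by Markov's inequality and \eqref{eq:joint}. Here we take $\theta=0$ if $I-j-1\le0$. Otherwise we take the $\theta$ that attains $\Gamma(t)$ at the least $t$ with $\Gamma(t)=I-j-1$.

Hence $\Pr[Q'>(1-\eta)T]\le e^{-I+o(p)}$, and Corollary~\ref{c:transfer} gives $P(x)\le e^{-(1-\eta)I+o(p)}$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:upper}(b)]
Both $M=M(t)$ and $T$ are bounded. For every small $\eta$ we have $(1-\eta)T\ge M$. By Corollary~\ref{c:transfer} it is therefore enough to prove that $\Pr[Q^\circ>M]=O(e^{-t})$.

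Let $N_1^\circ,\dots,N_m^\circ$ be the Poisson counts, so that $Q^\circ\le\sum_iN_i^\circ(N_i^\circ-1)$. If $Q^\circ>M$, there are $j\le M$, distinct rows $i_0,\dots,i_j$, and integers $\ell_0,\dots,\ell_j\in[2,M+1]$ such that $N^\circ_{i_r}\ge\ell_r$ for all $r$ and $\sum_r\ell_r(\ell_r-1)>M$. There are $O(1)$ choices of $(\ell_0,\dots,\ell_j)$. Fix one, and put $\ell=2+\sum_r(\ell_r-2)$. Suitable rows exist with probability at most
\[
\prod_rm\lambda^{\ell_r}=\prod_rT^{\ell_r}(\eps^2m)^{-1}(\eps m)^{2-\ell_r}=O\big(e^{-(j+1)L-(\ell-2)H}\big).
\]
The function $d\mapsto(d+2)(d+1)-2=d^2+3d$ is superadditive on $d\ge0$, so $\ell(\ell-1)+2j\ge\sum_r\ell_r(\ell_r-1)>M$. By the definition of $M$, this forces $(j+1)L+(\ell-2)H>t$.
\end{proof}

\subsection{Lower Bounding $P(\xk)$}

Now $y$ is the all-ones vector of length $k\to\infty$. Let $N_i=\sum_jb_{ij}$ be the \emph{load} of row $i$. Given $(b_{ij})$, the $X_i$ are independent chaoses. We repeatedly use the following consequence of \eqref{eq:chaos}. If $W$ is the sum of $X_i$ over a set of rows determined by $(b_{ij})$, then
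\begin{equation}\label{eq:rest}
\Pr[Q\ge t]\ge\Pr[W\ge t]/324 .
\end{equation}

The loads are dependent, and the next claim handles this. For a given $\eta=o(1)$, call a random variable $N$ \emph{fresh} if it is a sum of $k$ independent Bernoulli variables, each of mean at most $q/(1-\eta)$, and $\E N\ge(1-\eta)\lambda$. Since $q=\lambda/k=o(\lambda)$, the factorial moments of fresh variables satisfy, uniformly,
\begin{equation}\label{eq:factorial}
\E(N)_\ell:=\E[N(N-1)\cdots(N-\ell+1)]\sim\lambda^\ell\qquad\text{for each fixed }\ell .
\end{equation}

\begin{claim}\label{c:fresh}
Let $g\ge0$ vanish on the integers above $d$, and suppose that $r=o(m)$ and $rd=o(sk)$. Then for some $\eta=o(1)$,
\[
\sum_{i_1,\dots,i_r\text{ distinct}}\E\prod_{t=1}^rg(N_{i_t})\ge\Big((1-3\eta)\,m\inf_{N\text{ fresh}}\E g(N)\Big)^r .
\]
The same holds, with the sum taken over rows other than row $1$, conditionally on any content of row $1$ with load $o(sk)$.
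\end{claim}

\begin{proof}
Reveal the rows $i_1,i_2,\dots$ of $(b_{ij})$ in turn, starting with row $1$ in the conditional version. We can choose $\eta=o(1)$ so that, as long as the product is non-zero, at most $\eta^2m$ rows have been revealed and their total load is at most $\eta^2sk$. The columns stay independent under this conditioning. By induction on $r$, it suffices to find at every step $(1-3\eta)m$ unrevealed rows whose conditional loads are fresh.

In the uniform construction, suppose that $r'$ rows have been revealed and that column $j$ has $u_j$ ones in them. Its entry in any other row has mean $(s-u_j)/(m-r')$. So every unrevealed row is fresh.

In the block construction, at most $\eta s$ blocks have more than $\eta m/s$ revealed rows, and at most $\eta s$ blocks have revealed load above $\eta k$. Consider an unrevealed row in any other block. At least $(1-\eta)k$ of its entries have mean in $[q,q/(1-\eta)]$, and the others are zero. Such a row is fresh, and there are at least $(1-2\eta-\eta^2)m$ of them.
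\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}(a)]
Fix $a\in(0,1]$ and let $\ell=\lceil\sqrt{aT}\rceil+1\le k$. Let $\mathcal E_a$ be the event that row $1$ has load $\ell$ and that all its non-zero entries are positive. On this event $X_1=\ell(\ell-1)\ge aT$. We have $\ell\sim\sqrt{aT}=\Theta(p/H)$ and $\lambda/\ell=\Theta(e^{-H}/H)$. Therefore
\begin{equation}\label{eq:plant}
\Pr[\mathcal E_a]=\binom k\ell\Big(\frac q2\Big)^\ell(1-q)^{k-\ell}\ge\Big(\frac\lambda{2\ell}\Big)^\ell e^{-2\lambda}=\exp\big(-H\sqrt{aT}-o(p)\big).
\end{equation}
Take $a=1$ and use \eqref{eq:rest}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}(b)]
We may assume that $c\to c_0$ and $T/p\to\tau\in(0,\infty]$. If $a>0$, we condition on a content of row $1$ in $\mathcal E_a$ and leave that row out of all sums below. Its load is $O(\sqrt T)=o(sk)$, and all such contents are equivalent up to a permutation of the columns. Let
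\[
d=\max\{2,\lfloor\sqrt\eps\,T/p\rfloor\},\qquad W=\sum_iX_i\one_{N_i\le d}.
\]
By \eqref{eq:rest} and \eqref{eq:plant}, it suffices to prove that $\Pr[W\ge(1-a)T]\ge\exp(-G_T(1-a)-o(p))$.

Fix a real $v\ne0$. Let $\theta=vp/T$ and $\zeta=\mu(\cosh2\theta-1)$. Then
\[
\frac\zeta p\to\Lambda(v):=\frac{\tau^2}{2c_0}\Big(\cosh\frac{2v}\tau-1\Big),
\]
which is read as $v^2/c_0$ if $\tau=\infty$. We show that $\ln\E e^{\theta W}=\zeta+o(p)$.

Let $g(\ell)=\E[e^{\theta X_i}\mid N_i=\ell]-1$ for $\ell\le d$, and $g(\ell)=0$ for $\ell>d$. Uniformly in $\ell\le d$,
\begin{equation}\label{eq:g}
g(\ell)=(1+o(1))\binom\ell2(\cosh2\theta-1).
\end{equation}
This is an identity for $\ell\le2$. For $3\le\ell\le d$ we have $|\theta|\ell\le|v|\sqrt\eps\to0$. Expanding the exponential and using \eqref{eq:chaos} then gives $g(\ell)=\theta^2\ell(\ell-1)+O(|\theta\ell|^3)$, which implies \eqref{eq:g}. Averaging over the signs,
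\begin{equation}\label{eq:expand}
\E e^{\theta W}=\E\prod_i(1+g(N_i))=\sum_{r\ge0}\frac1{r!}\sum_{i_1,\dots,i_r\text{ distinct}}\E\prod_{t=1}^rg(N_{i_t}).
\end{equation}

For the upper bound, note that \eqref{eq:neg} survives the conditioning on row $1$ if $q$ is replaced by $q/(1-q)$, as one sees column by column. Hence $\E\prod_t\binom{N_{i_t}}2\le((1+o(1))\lambda^2/2)^r$ for distinct rows. By \eqref{eq:g} and \eqref{eq:expand}, $\E e^{\theta W}\le e^{(1+o(1))\zeta}$.

For the lower bound, keep only the term $r=\lfloor\zeta\rfloor=\Theta(p)$ of \eqref{eq:expand}. We have $r=o(m)$ and $rd=O(p+\sqrt\eps\,T)=o(T/\eps)=o(sk)$, so Claim~\ref{c:fresh} applies. Moreover $\lambda=\eps T/(cp)=o(d)$. By \eqref{eq:factorial}, every fresh $N$ therefore satisfies
\[
\E[(N)_2\one_{N\le d}]\ge\E(N)_2-\frac{\E(N)_3}{d-1}=(1-o(1))\lambda^2 .
\]
Thus $\E e^{\theta W}\ge((1-o(1))\zeta)^r/r!=e^{\zeta-o(p)}$.

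We can now apply the G\"artner--Ellis bound to $Z=W/T$. As in \eqref{eq:legendre}, for $z\ge0$,
\[
\Lambda^*(z)=\frac{c_0z^2}4\,\rho\Big(\frac{c_0z}\tau\Big)=\lim\frac{G_T(z)}p .
\]
This function is continuous, so the choice $z=1-a$ gives the required estimate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}(c)]
Let $J$ be the number of rows of load exactly $\ell$, and let $U=\binom Jj$. Since $\lambda\to0$, equation \eqref{eq:factorial} shows that every fresh $N$ satisfies
\[
\Pr[N=\ell]\ge\frac{\E(N)_\ell-\E(N)_{\ell+1}}{\ell!}=(1-o(1))\frac{\lambda^\ell}{\ell!}.
\]
As $sk=\lambda m$, we have $j=o(m)$. Claim~\ref{c:fresh} then gives $\E U\ge((1-o(1))\mu_\ell)^j/j!$.

By \eqref{eq:neg}, any $r$ given rows all have load $\ell$ with probability at most $(\lambda^\ell/\ell!)^r$. Group the pairs of $j$-sets of rows by the size $j+i$ of their union. This yields
\[
\E U^2\le\sum_{i=0}^j\binom mj\binom ji\binom mi\Big(\frac{\lambda^\ell}{\ell!}\Big)^{j+i}\le\frac{\mu_\ell^j}{j!}\,2^je^{\mu_\ell}.
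\]
Since $\mu_\ell\le j$, we get $\Pr[J\ge j]\ge(\E U)^2/\E U^2\ge(\mu_\ell/j)^je^{-O(j)}$.

When $J\ge j$, select the first $j$ rows of load $\ell$. With probability $2^{-j\ell}$ all their non-zero entries are positive, and then they contribute $j\ell(\ell-1)$ to $Q$. An application of \eqref{eq:rest} finishes the proof.
\end{proof}

\end{document}
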